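# On the Maximum Norm Convergence of Multigrid Methods for Multilevel Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider banded $d$-level Toeplitz systems, $d\ge2$, with $n$ grid points in each direction and a generating function that has a zero. We prove that no V-cycle made of a bounded number of local linear operations per grid converges uniformly in the maximum norm, whatever its projectors, coarse matrices and smoothing weights. Even with Krylov acceleration, the error can stay at $1-o(1)$ times its initial size for $c(\log\log n)^{1-1/d}$ iterations. The same holds for Lagrange finite elements for second order problems with Lipschitz coefficients, on quasi-uniform meshes in two and three dimensions.

If the generating function is even and comparable to that of the Laplacian, and the cycle is symmetric and uniformly convergent in energy, then $c\log\log n$ unaccelerated cycles are necessary. For the Laplacian with $n=2^\ell-1$ this order is attained with a Richardson smoother, and additional smoothing on the coarse grids restores uniform convergence at linear cost. For the same matrix, the least off-diagonal rank of an approximate inverse that halves the maximum error has exact order $(\log\log n)^{d-1}$.

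**AMS subject classifications.** 65F10, 65N55, 15B05.

**Key Words:** Multigrid Method, Toeplitz Matrices, Maximum Norm, V-Cycle, Lower Bounds.

## 1 Introduction

Let $\Omega=\{1,\dots,n\}^d$, let $|\cdot|$ be the maximum norm of $\mathbb R^d$, and let
$$f(\theta)=\sum_{|j|\le\beta}a_je^{ij\cdot\theta},\qquad \beta\ge1,$$
be a trigonometric polynomial. The $d$-level Toeplitz matrix $A=\mathcal T_n[f]$ acts on vectors indexed by $\Omega$, extended by zero, through
$$(Au)(x)=\sum_j a_j\,u(x-j).$$
If $f\ge0$ has a zero, then $A$ is ill-conditioned for large $n$. Multigrid methods are meant to solve $Au=b$ nevertheless in a number of iterations independent of $n$.

Fiorentino and Serra [1] introduced multigrid methods for Toeplitz matrices. Sun, Chan and Chang [2] proved uniform two-grid convergence for $d=1$ and zeros of order at most two, and warned that such a result need not carry over to many grids. Further levels were analyzed in [3]. Uniform V-cycle convergence was proved for matrix algebras in [4, 5], and for finite elements it goes back to Braess and Hackbusch [6].

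These theorems concern the energy norm. The V-cycle errors tabulated in [2], however, are measured in the maximum norm, which is what one needs in order to trust each entry of the solution. Passing from one norm to the other costs a power of $n$, so the energy theory guarantees a fixed reduction of the maximum error only after $O(\log n)$ cycles. We ask whether a bounded number of V-cycles can be enough.

Reusken studied maximum norm convergence for two-point boundary value problems in [7]. For linear elements in the plane he proved a two-grid bound with logarithmic factors and showed that a logarithm is necessary [8]. The recent preprint [9] finds logarithmic growth for the W-cycle with linear elements. It also proves that, for elements of degree at least two and enough smoothing steps, the W-cycle contracts uniformly in the maximum norm. This suggests that better interpolation might give the same for the V-cycle.

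We show that for $d\ge2$ no choice of local components does so.

* If $f$ has a zero, every local V-cycle stagnates on some right-hand side for $c(\log\log n)^{1-1/d}$ steps, even inside a Krylov method (Theorem 1 and Corollary 1). No symmetry, definiteness or Galerkin condition is assumed. Theorem 2 is the finite element version, for any degree.
* If $f$ is even and comparable to the symbol of the Laplacian, and the cycle is symmetric and uniformly convergent in energy, its iteration matrix satisfies $\|G^k\|_\infty\ge c^k(\log n/\log\log n)^{1/2}$ (Theorem 3).
* For the Laplacian with $n=2^\ell-1$, there is such a cycle with $\|G^k\|_\infty\le2^{-k}\ell$ (Theorem 4). The best number of cycles in this class therefore has exact order $\log\log n$.

Theorem 1 uses only the ranks of certain off-diagonal blocks of the approximate inverse, so it also applies to hierarchical matrices. Theorem 5 shows that the rank it demands has the right order.

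Several tools are borrowed. Bounding a rank by counting disjoint paths is standard in circuit complexity [10]. Accumulating small gains over many scales is the theme of the non-inequalities of Ornstein [11] and de Leeuw and Mirkil [12]. Theorem 4 uses difference identities from subdivision, whose link with multigrid is described in [13], and Cotlar's product argument [14]. Variable V-cycles are analyzed in [15]. The construction in Theorem 5 follows the usual low-rank approximation of Green's functions; see [16].

In §2 we describe the class of methods and bound their ranks. The general lower bound is proved in §3 and the bound for symmetric cycles in §4. Upper bounds are given in §5, and §6 states what is left open.

## 2 Multigrid Methods for Multilevel Toeplitz Matrices

Throughout, $d\ge2$ and $Q(z,R)=\{x\in\mathbb R^d:|x-z|\le R\}$. We call $R$ the radius of this cube. The letters $c,C$ denote positive constants independent of $n$.

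One cycle with zero initial guess maps $b$ to $Bb$ for some matrix $B$. Its iteration matrix is $G=I-BA$. We only need to know how the cycle moves information.

**Definition 1.** A *$(\sigma,\nu)$-scheme* computes a finite sequence of vectors, called layers, the first of which is the input $b$. Each layer has a level $l\ge0$, and its entries are attached to points of $\mathbb R^d$. We require:

1. There are at most $\nu$ layers on each level. A layer of level $l$ has at most $\sigma$ entries in any cube of side $2^l$.
2. Each entry after the input is a fixed linear combination of entries of earlier layers. An entry of level $l$ may use one of level $l'$ only if $|l-l'|\le1$ and their distance is at most $\sigma2^{\min(l,l')}$.
3. The input, and one or more designated outputs, are layers of level $0$ attached to the points of $\Omega$.

The coefficients are arbitrary and may depend on $n$, the level and the position.

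A residual evaluation, a restriction, a prolongation, a Richardson or Jacobi step, and one colour of a multicolour Gauss–Seidel sweep each create one layer. So does an exact solve on a coarsest grid of bounded size. Hence a V-cycle with stencils of bounded width and a bounded number of such smoothing steps is a $(\sigma,\nu)$-scheme with $\sigma,\nu$ independent of $n$. This is what we mean by a *local* V-cycle. The size $n$ need not be $2^\ell-1$, and the coarse matrices need not be Toeplitz. Additive multilevel preconditioners with local components are included too.

**Definition 2.** A family of matrices $B_1,\dots,B_k$ has *local rank* at most $r$ if, for all $z$ and all $R\ge1$, the map
$$g\mapsto\big(B_1g,\dots,B_kg\big)\big|_{Q(z,R)}$$
has rank at most $r$ on the vectors $g$ supported in the shell $2R\le|x-z|\le5R$.

A hierarchical matrix with the standard geometric partition and bounded block rank has bounded local rank, since only boundedly many blocks are involved for each $z,R$. For schemes we have the following bound.

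**Lemma 1.** *In a $(\sigma,\nu)$-scheme, let $R\ge1$. The map from the input entries in $\{|x-z|\ge2R\}$ to all output entries in $Q(z,R)$ has rank at most $24^d\sigma^{d+1}\nu^d$. The same holds with the two regions interchanged.*

**Proof:** Form the directed graph whose vertices are the entries and whose edges record their use. If a set of vertices meets every path from the given inputs to the given outputs, the map factors through the values at these vertices. By Menger's theorem it suffices to bound the number of vertex-disjoint paths.

Let $j\ge0$ be the least integer with $\sigma2^j\ge R$. Give weight $\sigma2^l/R$ to each vertex of level $l\le j$ in $Q(z,2R)$, and weight zero to all others.

Follow a path from its end in $Q(z,R)$, and stop at the first vertex that has level $j$ or has distance at least $2R$ from $z$. If this vertex has distance less than $2R$, its weight is at least $1$. Otherwise we have travelled a distance at least $R$, and by condition 2 the vertices passed have total weight at least $1$.

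A path has at most $\nu$ vertices on each level. So its vertices of weight at most $1/(4\nu)$ contribute at most $1/2$, and the heavier ones contribute at least $1/2$.

For $l\le j$ we have $2^l\le2R$, so $Q(z,2R)$ contains at most $\nu\sigma(6R/2^l)^d$ vertices of level $l$. The heavier vertices of the whole graph therefore have total weight at most
$$6^d\nu\sigma^2\sum_{l:\ R/2^l<4\nu\sigma}(R/2^l)^{d-1}\le2\cdot6^d\nu\sigma^2(4\nu\sigma)^{d-1}.$$
The number of disjoint paths is at most twice this. $\square$

Enlarge $\sigma$ so that $\sigma\ge\beta$. If $B$ is computed by a $(\sigma,\nu)$-scheme, then the matrices $(BA)^iB$, $0\le i<k$, are computed together by a $(\sigma,k\nu)$-scheme. Likewise $G^k$ is computed by a $(\sigma,3k\nu)$-scheme.

## 3 Convergence Analysis for General Cycles

We construct a solution that nearly attains its maximum at a point where the method returns exactly zero.

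**Theorem 1.** *Let $d\ge2$, $n\ge2$ and $A=\mathcal T_n[f]$, where the trigonometric polynomial $f$ vanishes at some $\theta_0\in\mathbb R^d$. Let $B_1,\dots,B_k$ have local rank at most $r$, with $r\ge1$. Then there are a vector $u$ and a point $x\in\Omega$ such that*
$$\|u\|_\infty\le1,\qquad|u(x)|\ge1-2n^{-\gamma},\qquad(B_jAu)(x)=0\quad(1\le j\le k).\tag{1}$$
*Here $\gamma=\exp(-Cr^{1/(d-1)})$, and $C$ depends only on $d$ and $\beta$.*

**Proof:** Conjugation by the diagonal matrix with entries $e^{i\theta_0\cdot x}$ preserves moduli and local ranks. So we may assume $\theta_0=0$, that is, $\sum a_j=0$.

The stencil then lowers the degree of every polynomial. Let $\mathcal H_m$ be the space of complex polynomials of total degree at most $m$ that it annihilates. Then
$$\dim\mathcal H_m\ge\binom{m+d-1}{d-1}.\tag{2}$$
Choose $1\le m\le Cr^{1/(d-1)}$ with $\dim\mathcal H_m>r$, and put $\varepsilon=8^{-m}$.

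We use two classical inequalities. Chebyshev's growth bound, applied on lines through $z$, gives
$$\max_{Q(z,s)}|h|\ge\varepsilon\max_{Q(z,4s)}|h|\qquad(\deg h\le m).\tag{3}$$
Markov's inequality gives, for real $v$ of degree at most $2m$ and $x,y$ in a cube $Q$ of radius $R$,
$$|v(x)-v(y)|\le4dm^2\,\frac{|x-y|}{R}\,\max_Q|v|.\tag{4}$$

We build nested cubes $Q_i$ of radii $R_i$, vectors $u_i$, and polynomials $p_i$ of degree at most $m$, such that

* $\|u_i\|_\infty\le1$, and $|p_i|\le1$ on $Q_i$;
* $u_i=p_i$ and $B_jAu_i=0$ at the grid points of $Q_i$, for every $j$.

Put $v_i=1-|p_i|^2$ and $\delta_i=\max_{Q_i}v_i$. Start with $Q_0=[1,n]^d$, $u_0=0$ and $p_0=0$, so that $\delta_0=1$. The radii will be $R_{i+1}=e^{-C_1m}R_i$ with $C_1=C_1(d,\beta)$ large. We perform the following step as long as $R_{i+1}\ge\beta$. Write $\delta=\delta_i$.

*Finding room.* Put $s=R_i/(80dm^2)$, so that $s\ge R_{i+1}\ge\beta$. Choose a cube $Q(z,5s)\subset Q_i$ containing a maximum point of $v_i$. By (4), $v_i\ge\delta/2$ on this cube. Hence
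$$|p_i|\le1-\delta/4\quad\text{on }Q(z,5s).\tag{5}$$

*An undetected perturbation.* For $h\in\mathcal H_m$, let $w$ equal $h$ at the grid points of $Q(z,4s)$ and zero elsewhere. Then $Aw$ is supported in the shell $2s\le|x-z|\le5s$. Since $\dim\mathcal H_m>r$, there is $h\ne0$ for which every $B_jAw$ vanishes in $Q(z,s)$.

Normalize it by $\max_{Q(z,4s)}|h|=1$. By (3) there is $x_0\in Q(z,s)$ with $|h(x_0)|\ge\varepsilon$. Choose $t$ of modulus $\delta/4$ such that $|p_i(x_0)+th(x_0)|=|p_i(x_0)|+|th(x_0)|$, and set
$$u_{i+1}=u_i+tw,\qquad p_{i+1}=p_i+th.$$
By (5), the required properties hold for any cube $Q_{i+1}\subset Q(z,s)$.

*The gain.* We have $|p_{i+1}(x_0)|\ge\sqrt{1-\delta}+\varepsilon\delta/4$. Therefore
$$v_{i+1}(x_0)\le\delta-\frac{\varepsilon\delta}{2}\sqrt{1-\delta}-\frac{\varepsilon^2\delta^2}{16}\le\Big(1-\frac{\varepsilon^2}{16}\Big)\delta.$$
Also $0\le v_{i+1}\le2\delta$ on $Q(z,s)$. For $C_1$ large we have $R_{i+1}\le\varepsilon^2s/(512dm^2)$. Choose $Q_{i+1}\subset Q(z,s)$ of radius $R_{i+1}$ containing $x_0$. Then (4), applied on $Q(z,s)$, yields
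$$\delta_{i+1}\le(1-\varepsilon^2/32)\,\delta_i.$$

The number $J$ of steps is at least $\log n/(C_1m)-2$. Thus $\delta_J\le e^{-\varepsilon^2J/32}\le2n^{-\gamma}$ with $\gamma$ as stated. Take $u=u_J$ and any grid point $x\in Q_J$. Since $|u(x)|\ge|u(x)|^2\ge1-\delta_J$, we obtain (1). $\square$

If all the matrices are real, $u$ can be taken real: rotate its phase so that $u(x)\ge0$, and take the real part.

**Corollary 1.** *Let $A$ be as in Theorem 1, and let $B$ be computed by a $(\sigma,\nu)$-scheme. There is $c=c(d,\beta,\sigma)>0$ with the following property. If $n\ge3$, $k\ge1$ and*
$$k\nu\le c\,(\log\log n)^{1-1/d},$$
*then there is $u\ne0$ such that, with $b=Au$,*
$$\|u-y\|_\infty\ge\big(1-2e^{-\sqrt{\log n}}\big)\|u\|_\infty\quad\text{for all }y\in\operatorname{span}\{(BA)^iBb:0\le i<k\}.$$

**Proof:** By Lemma 1 the family $(BA)^iB$ has local rank at most $C(k\nu)^d$. For small $c$, Theorem 1 applies with $\gamma\ge(\log n)^{-1/2}$. Every $y$ in the span vanishes at the point $x$ of (1). $\square$

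The span contains the first $k$ iterates of the stationary method and of preconditioned CG, MINRES and GMRES, started from zero. The same $u$ defeats all of them. The case $k=1$ also covers any fixed succession of different cycles, with $\nu$ counting all their layers on a level.

The proof needs only approximate polynomial solutions, so it survives the loss of the Toeplitz structure.

**Theorem 2.** *Let $d\in\{2,3\}$. Consider the Dirichlet problem for $-\operatorname{div}(\alpha\nabla u)$ on a bounded polyhedral domain, with $\alpha$ symmetric, uniformly positive definite and Lipschitz. Let $A$ be the stiffness matrix of Lagrange elements of a fixed degree on shape-regular, quasi-uniform simplicial meshes of size $1/n$. Let $\Omega$ be the set of interior nodes, dilated by the factor $n$. Then Theorem 1 and Corollary 1 hold with the factor $2$ replaced by $C$. The constants now also depend on the problem, the degree and the mesh regularity.*

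**Proof:** We work in the dilated variables and may assume that $n$ is large. Take for $Q_0$ a cube of radius $n^{1/2}$ well inside the domain, and stop the construction before the radii fall below $n^{1/4}$. This changes the number of steps only by a constant factor.

Let $\alpha_0$ be the value of $\alpha$ at the centre of $Q_0$. Let $\mathcal H_m$ consist of the polynomials of degree at most $m$ with $\operatorname{div}(\alpha_0\nabla h)=0$. Then (2) still holds.

In the step belonging to $Q(z,5s)$, let $Ih$ be the interpolant of $h\in\mathcal H_m$. Let $\psi$ be the finite element function that vanishes at the nodes outside $Q(z,4s)$ and for which $Ih+\psi$ satisfies the homogeneous discrete equations at the nodes inside. Testing with $\psi$ gives
$$\int\alpha\nabla\psi\cdot\nabla\bar\psi=\int\alpha\nabla(h-Ih)\cdot\nabla\bar\psi-\int(\alpha-\alpha_0)\nabla h\cdot\nabla\bar\psi.$$
For normalized $h$, the derivatives of order $j=1,2$ are at most $C^ms^{-j}$ on $Q(z,5s)$. Moreover $|\alpha-\alpha_0|\le Cn^{-1/2}\le C/s$. Hence $\|\nabla\psi\|_{L^2}\le C^ms^{d/2-2}$. The inverse and Sobolev inequalities give
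$$\|\psi\|_{L^\infty}\le C\|\psi\|_{L^6}\le Cs^{1-d/3}\|\nabla\psi\|_{L^2}\le C^ms^{-1/2}.$$

The nodal vector $\tilde w=w+\psi$ depends linearly on $h$, and $A\tilde w$ is supported in the shell. We now choose $h$ so that every $B_jA\tilde w$ vanishes in $Q(z,s)$. All other choices are made as before.

Let $u$ be the sum of the vectors $tw$ and $\tilde u$ the sum of the vectors $t\tilde w$. Then $u$ satisfies the first two relations of (1), $\tilde u$ satisfies the third, and $\|\tilde u-u\|_\infty\le C^mn^{-1/8}$.

If $C^m\le n^{1/16}$, rescaling $\tilde u$ proves the claim. Otherwise $m\ge c\log n$, so $\gamma\log n$ is bounded and the claim is trivial for large $C$. Lemma 1 does not use the structure of $\Omega$, so the corollary follows as before. $\square$

The nodal maximum norm and the $L^\infty$ norm are uniformly equivalent. Hence uniform $L^\infty$ contraction, proved for the W-cycle in [9], fails for every local V-cycle and every degree in the setting of Theorem 2.

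## 4 Convergence Analysis for Symmetric Cycles

In this section $f$ is real and even, and
$$f(0)=0,\qquad f(\theta)\ge c\sum_{i=1}^d(1-\cos\theta_i).\tag{6}$$
The inequality is the $d$-level form of the hypothesis in [2]. Put $\langle u,v\rangle_A=\langle Au,v\rangle$. By (6), $\|u\|_A^2$ is comparable to $\sum|\nabla u|^2$, the sum of squared differences over the edges of $\mathbb Z^d$. Constants in this section depend only on $f,\sigma,\nu$ and $q$.

**Theorem 3.** *Let $d\ge2$, and let $f$ be an even trigonometric polynomial satisfying (6). Let $B$ be real, symmetric and computed by a $(\sigma,\nu)$-scheme, and suppose that $\|G\|_A\le q<1$. Then for all $n\ge n_0$ and all $k\ge1$,*
$$\|G^k\|_\infty\ge c^k\Big(\frac{\log n}{\log\log n}\Big)^{1/2}.$$
*In particular, $\|G^k\|_\infty\le1$ requires $k\ge c\log\log n$.*

We first show that $G^k$ does not act as a scalar on any large cube. We then show that a small maximum norm would force it to do so.

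**Lemma 2.** *Under the hypotheses of Theorem 3, let $Q(z,R)\subset[1,n]^d$ with $R\ge C$. There is a real vector $w$ supported in $Q(z,4R/5)$, with $Aw$ supported in $Q(z,R)$, such that*
$$\|w\|_\infty\le1,\qquad|w(x)-w(y)|\le C|x-y|/R,\qquad\|Aw\|_\infty\le CR^{-2},\tag{7}$$
$$\|(G^k-\tau I)w\|_A^2\ge c^kR^{d-2}\qquad\text{for all }k\ge1,\ \tau\in\mathbb R.\tag{8}$$

**Proof:** Put $s=R/5$. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $Q(0,3)$ and is supported in $Q(0,4)$. For real $h\in\mathcal H_m$ put $w(x)=\chi((x-z)/s)h(x)$. Then $Aw$ is supported in the shell $2s\le|x-z|\le5s$.

By Lemma 1 and (2), for a fixed $m$ there is $h\neq0$ with $h(z)=0$ such that $BAw$ and $BABAw$ vanish in $Q(z,s)$. Thus $G^2w=w=h$ there. Normalize $h$ by $\max_{Q(z,4s)}|h|=1$. Then (7) follows from Taylor's formula, because $\sum a_j=0$ and $\sum ja_j=0$.

The polynomials $h(z+s\,\cdot)$ lie in a fixed compact set that contains no constant. So for large $s$, the sum of $|\nabla h|^2$ over the edges in $Q(z,s)$ is at least $cs^{d-2}$. It follows that $\|w\|_A^2$ is comparable to $R^{d-2}$, and that
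$$\|(G^2-\lambda^2I)w\|_A^2\ge c\|w\|_A^2\qquad(0\le\lambda\le q).\tag{9}$$

Take $\lambda=\min(q,|\tau|^{1/k})$. For real $t$ with $|t|\le q$,
$$|t^2-\lambda^2|\le2\big||t|-|\tau|^{1/k}\big|\le2|t^k-\tau|^{1/k}.$$
Since $G$ is self-adjoint in the energy inner product, the spectral theorem and Jensen's inequality give
$$\frac{\|(G^2-\lambda^2I)w\|_A^2}{\|w\|_A^2}\le4\left(\frac{\|(G^k-\tau I)w\|_A^2}{\|w\|_A^2}\right)^{1/k}.$$
Together with (9) this proves (8). $\square$

**Proof of Theorem 3:** Let $T=G^k$ and $\Lambda=\|T\|_\infty$. The energy norm of $T$ is its spectral radius, so $\|T\|_A\le\Lambda$. Put $M=\lceil\log n\rceil$ and $J=\lfloor\log n/(6\log M)\rfloor$.

*Choice of a scale.* For $1\le t\le J$ let $R_t=M^{3t}\le\sqrt n$, and define
$$g_t(y)=\sum_{R_t/M<|y'-y|\le5MR_t}|T(y,y')|,\qquad H_t(x)=\Lambda g_t(x)+\sum_y|T(x,y)|\,g_t(y).$$
The ranges of summation for different $t$ are disjoint. Hence $\sum_tg_t\le\Lambda$ and $\sum_tH_t\le2\Lambda^2$ at every point. Fix $t$ such that the mean of $H_t$ over $\Omega$ is at most $2\Lambda^2/J$, and drop the index $t$.

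*Choice of a cube.* By averaging over disjoint cubes, there is $Q^*=Q(z_0,MR)$ with $Q(z_0,3MR)\subset[1,n]^d$ and
$$\sum_{Q^*}H\le C\Lambda^2(MR)^d/J.$$
Let $0\le U\le1$ equal $1$ on $Q(z_0,2MR)$, vanish outside $Q(z_0,3MR)$, and have Lipschitz constant $1/(MR)$. The vector $a=TU$ satisfies
$$\|a\|_\infty\le\Lambda,\qquad\|a\|_A^2\le C\Lambda^2(MR)^{d-2}.$$

For $y'\in Q^*$ put $F(y')=\max\{|T(y,y')|:|y-z_0|\ge2MR\}$. By Lemma 1 this block of $T$ has rank $r\le Ck^d$. Choose $r$ rows containing an $r\times r$ minor of maximal modulus. By Cramer's rule, every row of the block is a combination of these with coefficients of modulus at most $1$. Therefore $\sum_{Q^*}F\le r\Lambda$.

The cube $Q^*$ contains at least $cM^d$ disjoint cubes of radius $R$ with integer centres. By averaging again, one of them, $Q$, satisfies all three bounds
$$\sum_QH\le\frac{C\Lambda^2R^d}{J},\qquad\sum_QF\le\frac{Ck^d\Lambda}{M^d},\qquad\sum_{\text{edges in }Q}|\nabla a|^2\le\frac{C\Lambda^2R^{d-2}}{M^2}.\tag{10}$$

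*The action of $T$ on this cube.* Let $\tau$ be the mean of $a$ on $Q$, and let $w$ be given by Lemma 2 for $Q$. Write
$$e=(T-\tau I)w=\varphi+\psi,\qquad\varphi=Tw-aw,\qquad\psi=(a-\tau)w,$$
where $aw$ is the pointwise product. By (7), (10) and the discrete Poincaré inequality on $Q$,
$$\|\psi\|_A^2\le C\Lambda^2R^{d-2}/M^2.$$

If $|y-z_0|\ge2MR$, then $|\varphi(y)|\le\sum_QF$. For the other $y$ we use
$$\varphi(y)=\sum_{y'}T(y,y')\big[w(y')-w(y)U(y')\big].$$
The bracket has modulus at most $2$ and vanishes for $|y'-y|>5MR$. For $|y'-y|\le R/M$ it equals $w(y')-w(y)$, whose modulus is at most $C/M$. In all cases,
$$|\varphi(y)|\le2g(y)+C\Lambda k^d/M.$$
Since $|\tau|\le\Lambda$, we get $|(T-\tau I)\varphi|\le2H+C\Lambda^2k^d/M$ pointwise. Self-adjointness, (7) and (10) now give
$$\langle\varphi,e\rangle_A=\langle(T-\tau I)\varphi,Aw\rangle\le C\Lambda^2R^{d-2}\Big(\frac1J+\frac{k^d}M\Big).$$

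Finally, $\|e\|_A^2\le2\langle\varphi,e\rangle_A+\|\psi\|_A^2$. Comparison with (8) yields
$$c^k\le Ck^d\Lambda^2\,\frac{\log\log n}{\log n},$$
which is the assertion after a change of $c$. $\square$

## 5 The Choice of the Projector and the Smoother

We now take the Laplacian, $f(\theta)=\sum_i(2-2\cos\theta_i)$, with $n=2^\ell-1$. Constants depend only on $d$.

Level $l$ has $2^{\ell-l}-1$ points in each direction, so level $\ell$ is empty. We identify a vector of level $l$ with its extension to $\mathbb Z^d$ that is odd and $2^{\ell-l+1}$-periodic in each variable. The same stencil $A$ is used on every level, in the manner of the natural coarse grid operator of [17].

Write $g(D)$ for the convolution that multiplies $e^{i\theta\cdot x}$ by $g(\theta)$. Let $(\downarrow u)(x)=u(2x)$, and let $\uparrow$ be its transpose. We use the Richardson smoother with parameter $\max f$ and the cubic B-spline projector (see [18]):
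$$S=I-\frac{A}{4d},\qquad p(\theta)=\prod_i\cos^4\frac{\theta_i}2,\qquad P=2^dp(D)\uparrow,\qquad\tilde P={\downarrow}\,p(D).$$
The V-cycle with $\nu_l\ge1$ pre-smoothing and post-smoothing steps on level $l$ is defined by $B_\ell=0$ and
$$I-B_lA=S^{\nu_l}\big(I-4PB_{l+1}\tilde PA\big)S^{\nu_l},\qquad G=I-B_0A.\tag{11}$$

**Theorem 4.** *For the Laplacian with $n=2^\ell-1$, the cycle (11) has the following properties.*

(a) *$\|G\|_\infty\le C\sum_l\nu_l^{-1/2}$. In particular, $\nu_l=\nu_0(l+1)^3$ with a large fixed $\nu_0$ gives $\|G\|_\infty\le1/2$ at a cost of $O(n^d)$ operations.*

(b) *If all $\nu_l$ equal a sufficiently large constant, then $\|G^k\|_\infty\le2^{-k}\ell$ for all $k\ge1$. The least $k$ with $\|G^k\|_\infty\le1/2$ then has exact order $\log\log n$.*

**Proof:** *Splitting into levels.* Let $Y=A^{-1}-4PA^{-1}\tilde P$. By (11),
$$A^{-1}-B_l=S^{\nu_l}YS^{\nu_l}+4S^{\nu_l}P(A^{-1}-B_{l+1})\tilde PS^{\nu_l}.$$
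Hence $G=\sum_{l<\ell}4^l\Phi_lY\Psi_lA$, where
$$\Phi_l=S^{\nu_0}PS^{\nu_1}\cdots PS^{\nu_l},\qquad\Psi_l=S^{\nu_l}\tilde P\cdots S^{\nu_1}\tilde PS^{\nu_0}.$$

Write $A=\sum_i\Delta_i$, where $\Delta_i$ has symbol $4\sin^2(\theta_i/2)$. The double angle formula gives $\Psi_l\Delta_i=4^{-l}\Delta_i\Psi_{l,i}$. Here $\Psi_{l,i}$ is $\Psi_l$ with $p$ replaced by $p/\cos^2(\theta_i/2)$. Therefore
$$G=\sum_{l<\ell}G_l,\qquad G_l=\sum_i\Phi_lZ_i\Psi_{l,i},\qquad Z_i=Y\Delta_i.\tag{12}$$
We estimate these operators on all of $\ell^\infty(\mathbb Z^d)$. The operators $\Phi_l$ and $\Psi_{l,i}$ have nonnegative entries and unit row sums, so their norm is $1$.

*The middle factor.* For $\eta\in\{0,\pi\}^d$ let $M_\eta$ be multiplication by $e^{i\eta\cdot x}$. Since $2^d{\uparrow\downarrow}=\sum_\eta M_\eta$, we have $Y=\sum_\eta y_\eta(D)M_\eta$ on odd periodic vectors, with
$$y_0=\frac1{f(\theta)}-\frac{4p(\theta)^2}{f(2\theta)},\qquad y_\eta=-\frac{4p(\theta)p(\theta+\eta)}{f(2\theta)}\quad(\eta\ne0).$$
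These functions are smooth outside $\{0,\pi\}^d$.

Say that a function has order $\kappa$ at $\theta^*$ if its derivatives of each order $j\ge0$ are $O(|\theta-\theta^*|^{\kappa-j})$. Because $f(2\theta)-4p(\theta)^2f(\theta)=O(|\theta|^4)$, the function $y_0$ has order $0$ at the origin. The polynomial $p$ vanishes to fourth order at the other points of $\{0,\pi\}^d$. Near those points, $y_0$ is thus a smooth function plus a function of order $2$. For $\eta\ne0$, $y_\eta$ has order $2$ at every point of $\{0,\pi\}^d$.

A periodic function whose only singularities are finitely many terms of order $1$ has absolutely summable Fourier coefficients. Indeed, in a smooth dyadic partition around a singular point, the piece at distance $2^{-j}$ has coefficient sum $O(2^{-j})$. This applies to
$$y_\eta(\theta)\big(e^{-i(\theta_i+\eta_i)}-1\big)\qquad\text{and}\qquad y_\eta(\theta)\big(2-2\cos(\theta_i+\eta_i)\big)\frac{e^{-i\theta_j}-1}{f(\theta)}.$$

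Let $\partial_j$ be the forward difference in direction $j$, and recall that $f=\sum_j|e^{i\theta_j}-1|^2$. We conclude that $Z_i$ extends to $\ell^\infty(\mathbb Z^d)$, with
$$Z_i=Y_i\partial_i=\sum_j\partial_jW_{ij},\qquad\|Y_i\|_\infty+\|W_{ij}\|_\infty\le C.\tag{13}$$

*Proof of (a).* The symbol of $S$ is $d^{-1}\sum_i\cos^2(\theta_i/2)$. So $S^\mu$ is a convex combination of averaging operators with a factor $\cos^{2t}(\theta_j/2)$, where $t$ is binomially distributed with parameters $\mu$ and $1/d$. The kernel of this factor has total variation $2\binom{2t}t4^{-t}\le2(t+1)^{-1/2}$. The mean of $1/(t+1)$ is at most $d/\mu$. Hence $\|S^\mu\partial_j\|_\infty\le2\sqrt{d/\mu}$.

By (12) and (13),
$$\|G_l\|_\infty\le C\nu_l^{-1/2}.\tag{14}$$
This proves the estimate in (a). The cost is $O(\sum_l\nu_l2^{-dl}n^d)$.

*Proof of (b).* Let $\omega_j$ be the average with symbol $(1+e^{i\theta_j})/2$. Then $\partial_j{\downarrow}=2{\downarrow}\,\omega_j\partial_j$ and ${\uparrow}\partial_j=2\omega_j\partial_j{\uparrow}$. Consequently
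$$\Phi_l\partial_j=2^l\partial_j\Phi',\qquad\partial_j\Phi_l=2^{-l}\Phi''\partial_j,$$
$$\partial_j\Psi_{l,i}=2^l\Psi'\partial_j,\qquad\Psi_{l,i}\partial_j=2^{-l}\partial_j\Psi''.$$
One prime means that each transfer symbol is multiplied by that of $\omega_j$, and two primes mean that it is divided by it. All four new operators still have nonnegative entries and unit row sums.

With (13) we obtain
$$\|\partial_jG_l\|_\infty+\|G_l\partial_j\|_\infty\le C2^{-l},\qquad G_l=\sum_j\partial_jX_{lj}=\sum_jX'_{lj}\partial_j,$$
where $X_{lj}$ and $X'_{lj}$ have norms at most $C2^l$. Inserting the appropriate factorization for the finer of two levels gives
$$\|G_lG_{l'}\|_\infty\le C2^{-|l-l'|}.\tag{15}$$

Let $\delta=\max_l\|G_l\|_\infty$. Group the factors of a product into adjacent pairs in the two possible ways, and take the geometric mean of the resulting bounds:
$$\|G_{l_1}\cdots G_{l_k}\|_\infty\le\delta\prod_{i<k}\|G_{l_i}G_{l_{i+1}}\|_\infty^{1/2}.$$
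By (15) and $\|G_lG_{l'}\|_\infty\le\delta^2$, we have $\sum_{l'}\|G_lG_{l'}\|_\infty^{1/2}\le C\delta^{1/2}$. Hence
$$\|G^k\|_\infty\le\ell\,\delta\,(C\delta^{1/2})^{k-1}.$$
By (14) this is at most $2^{-k}\ell$ once the number of smoothing steps is large enough.

In particular, the spectral radius of $G$ is at most $1/2$. As $B_0$ is symmetric, $\|G\|_A\le1/2$. Theorem 3 therefore supplies the matching lower bound. $\square$

We finish by determining the rank needed by an arbitrary approximate inverse.

**Theorem 5.** *For the Laplacian with $d\ge2$ and large $n=2^\ell-1$, the least local rank of a matrix $B$ with $\|I-BA\|_\infty\le1/2$ lies between $c(\log\log n)^{d-1}$ and $C(\log\log n)^{d-1}$.*

**Proof:** By (1), such a $B$ must satisfy $\gamma\log n\le\log4$. This gives the lower bound.

For the upper bound, partition $\{0,\dots,n\}^d$ into dyadic cubes $X$ of each side $s=1,2,\dots,2^\ell$. Let $\chi_X$ equal $1$ within distance $4s$ of $X$ and vanish beyond distance $8s$, with first and second differences $O(s^{-1})$ and $O(s^{-2})$. For $s<2^\ell$ put $\zeta_X=\chi_{X'}-\chi_X$, where $X'$ is the parent of $X$. It is supported at distances between $4s$ and $17s$ from $X$. For each $x$,
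$$\chi_{\{x\}}+\sum_{X\ni x}\zeta_X=1\quad\text{on }\Omega.$$

Let $X^+$ be the lattice cube of side $3s$ having $X$ in its middle third. For any $g$, the odd extension of $v=A^{-1}(\zeta_Xg)$ is discrete harmonic on $X^+$. By separation of variables, $v$ is a sum of $2d$ discrete sine series inside $X^+$, one for each face. On $X$, the term with index $\kappa\in\mathbb N^{d-1}$ is at most $Ce^{-c|\kappa|}\max_{X^+}|v|$ in modulus. Keeping the terms with $|\kappa|\le m$ defines a linear map $\Pi_X$ of rank at most $2dm^{d-1}$, with
$$\max_X|v-\Pi_Xv|\le Ce^{-cm}\max_{X^+}|v|.$$
Define
$$(Bg)(x)=\big(A^{-1}(\chi_{\{x\}}g)\big)(x)+\sum_{X\ni x}\big(\Pi_XA^{-1}(\zeta_Xg)\big)(x).$$
In Definition 2, only boundedly many cubes $X$ contribute, all of side comparable to $R$. The first term contributes only for $R\le8$. So $B$ has local rank at most $Cm^{d-1}$.

The entries $\Gamma(x,y)$ of $A^{-1}$ satisfy
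$$|\Gamma(x,y)|\le C(1+|x-y|)^{2-d}\log n,\qquad|\nabla_y\Gamma(x,y)|\le C(1+|x-y|)^{1-d}\log n.$$
The first is the standard bound for the Green's function of simple random walk. The second follows from it by the interior difference estimate for discrete harmonic functions, applied to the odd extension; see [19] for both facts.

Now let $g=Au$. By symmetry of $A$,
$$v(x)=\sum_yu(y)\,\big[A\big(\zeta_X\Gamma(x,\cdot)\big)\big](y).$$
For $x\in\Omega$ within distance $2s$ of $X$, the function $\Gamma(x,\cdot)$ is harmonic on the support of $\zeta_X$. So the bracket is $O(s^{-d}\log n)$, and it is nonzero at $O(s^d)$ points. Using the odd reflection, we get $\max_{X^+}|v|\le C\|u\|_\infty\log n$.

Summing over the $\ell$ scales gives $\|I-BA\|_\infty\le Ce^{-cm}\ell\log n$. This is at most $1/2$ for $m=\lceil C\log\log n\rceil$. $\square$

## 6 Concluding Remarks

For banded multilevel Toeplitz systems whose generating function has a zero, a local linear multigrid method that halves the maximum error for all $n$ must perform an unbounded number of sweeps on some grid. The W-cycle and the variable V-cycle do so, while the ordinary V-cycle does not.

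Neither hypothesis of Theorem 1 can be dropped. If $f>0$, the Richardson iteration alone satisfies
$$\|(I-A/\max f)^k\|_\infty\le(2\beta k+1)^{d/2}(1-\min f/\max f)^k.$$
If $d=1$, cyclic reduction is a local V-cycle that solves the Laplace system exactly. Our lower bounds therefore do not apply to the one-level experiments in [2]. They are also worst-case bounds that grow very slowly, so they are compatible with fast convergence at practical sizes.

Definition 1 excludes dense matrices, lexicographic Gauss–Seidel and line smoothers, and nonlinear inner iterations. The upper bounds are proved only for the Laplacian with $n=2^\ell-1$. For that matrix, the best number of nonsymmetric or Krylov-accelerated local cycles lies between the orders $(\log\log n)^{1-1/d}$ and $\log\log n$, and we have not closed this gap.
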